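# Testing Utility Maximization in Subquadratic Time: Algorithms, Limits and Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the cost of deciding whether $T$ observations on $m$ goods satisfy the Generalized Axiom of Revealed Preference (GARP). The standard test forms all $T^2$ cross expenditures. First, we show that, for integer data, GARP can be tested in subquadratic time whenever its two-observation case can (with two more goods). Second, we define a margin of the dataset, of magnitude $\gamma$, and give a randomized algorithm that decides GARP in time $\tilde O(\gamma^{-2}mT+\gamma^{-3}T^{2-c\gamma^2})$. For fixed $\gamma$, the term that involves $m$ is nearly linear in the input size and the other term is subquadratic. After rescaling the probes, $\gamma$ is bounded below, independently of $m$ and $T$, for interior choices from a smooth, strongly concave utility with gradients of comparable length. The same time suffices to bracket a utility change point when both segments have positive margin at least $\gamma$. Third, under the Strong Exponential Time Hypothesis, the exponent must approach $2$ as $\gamma\to0$. Finally, we bound the failure rate of the Johnson–Lindenstrauss test of Aprem and Krishnamurthy. Over well-conditioned agents, its worst-case dimension is $T^2$, up to a logarithmic factor.

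## I. Introduction

A revealed preference test asks whether observed behaviour could have come from maximizing some utility function. The analyst has a dataset of nonzero probes $p_t\in\mathbb R^m_+$ and responses $x_t\in\mathbb R^m_+$:
$$\mathcal D=\{(p_t,x_t):t=1,\dots,T\}.$$

**Definition I.1.** Let $a_{ts}=p_t'(x_s-x_t)$. The *revealed preference graph* has an edge $t\to s$ when $a_{ts}\le0$. The edge is *strict* when $a_{ts}<0$. The dataset satisfies *GARP* if no directed cycle contains a strict edge. It satisfies the *pairwise axiom* if no cycle of length two does.

Afriat [2] and Varian [3] showed that GARP characterizes utility maximization. Varian's test takes $O(T^3)$ operations once the matrix $(a_{ts})$ is known. Talla Nobibon, Smeulders and Spieksma [4] reduced this to $O(T^2)$ and proved a lower bound of $\Omega(T\log T)$. The general algorithms that we know of all begin by forming the matrix, which takes $mT^2$ operations directly and at least $T^2$ by any method. The number of goods is known to affect the hardness of deleting irrational observations [5] and the empirical content of GARP [6]. Here we study its effect on the cost of the test itself.

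### A. The Problem: Revealed Preference Tests for Large Datasets

Aprem and Krishnamurthy [1] use revealed preference to detect utility changes in online social media, where $m$ can be far larger than $T$. They identify the $mT^2$ cost as the bottleneck and propose testing GARP after a random projection. They leave the failure rate of that procedure open.

The underlying question is whether utility maximization can be verified without computing all the cross expenditures. There are two obstacles. A violating cycle may be long, and following it is a sequential task, whereas the fastest inner product algorithms answer their queries in batches. Also, random projection makes errors proportional to the distance between two responses, whereas a smooth agent satisfies Afriat's inequalities with slack proportional to the square of that distance.

Theorem II.2 removes the first obstacle. Theorem III.1 removes the second for data with a margin, and Theorem III.2 gives a conditional limit on how far that result can be improved.

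Several ingredients come from earlier work. Splitting into blocks and extracting witnesses follows Vassilevska Williams and Williams [7]. Sampled anchors are due to Thorup and Zwick [8], and coding points relative to nearby anchors appears in Indyk and Wagner [9]. We also use locality sensitive hashing [10], tabulation over short sketches [11], and the one-bit estimator analysed in [12]. The closest algorithmic work to Theorem III.1 is the construction of subquadratic Euclidean spanners by Andoni and Zhang [13], which concerns distances rather than the signs of $a_{ts}$.

Sec. II treats arbitrary data. Sec. III treats high dimensional data with a margin and the change point problem. Sec. IV analyses random projection. Proofs are in the Appendix.

## II. Testing Utility Maximization (Arbitrary Data)

**Theorem II.1 (Afriat [2], Varian [3]).** The following are equivalent.

1. Some locally non-satiated utility is maximized by $x_t$ over $\{x\ge0:p_t'x\le p_t'x_t\}$ for every $t$.
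2. The dataset satisfies GARP.
3. There are numbers $u_t$ and $\lambda_t>0$ with $u_s\le u_t+\lambda_ta_{ts}$ for all $s,t$.

In that case $u(x)=\min_t\{u_t+\lambda_tp_t'(x-x_t)\}$ is such a utility.

### A. System Model

We count arithmetic operations and allow uniform and Gaussian random samples. In this section the data are integers, and $\tilde O$ hides powers of $\log(mT)$ and of the bit length. The letters $c,C$ denote positive absolute constants. "With high probability" means with probability at least $1-T^{-C}$, for any prescribed $C$. SETH denotes the Strong Exponential Time Hypothesis for randomized algorithms.

The *affordability problem* gives at most $n$ budgets $(p_i,I_i)$ and at most $n$ bundles $x_j$, with integer entries of either sign. It asks whether $p_i'x_j\le I_i$ for some $i,j$. This is a single yes-or-no question, with no cycles and no adaptivity.

### B. Reduction of Cycles to Pairs

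**Theorem II.2.**

1. Suppose that affordability in dimension $m$ can be decided in time $\Psi(n,m)\ge nm$. Then one can find the strongly connected components of the revealed preference graph, and decide GARP, in expected time
$$\tilde O\big(T^{4/3}\,\Psi(\lceil T^{1/3}\rceil,m)\big).$$
If the given algorithm has bounded error, the output is correct with high probability.
2. Affordability in dimension $m$ reduces in linear time to testing a dataset with at most $2n$ observations on $m+2$ goods. For that dataset, GARP and the pairwise axiom coincide.

In particular, for $\delta\le1$, a $T^{2-\delta}\mathrm{poly}(m)$ algorithm for the pairwise axiom gives a $\tilde O(T^{2-\delta/3})\,\mathrm{poly}(m)$ algorithm for GARP. The main step holds for every directed graph.

**Lemma II.1.** Let $b=\lceil T^{1/3}\rceil$. A depth first search of a directed graph on $T$ vertices, with any prescribed order of roots, can be performed with an expected $\tilde O(T^{4/3})$ queries of the form "is there an edge from $A$ to $B$?", where $|A|,|B|\le b$. It uses an expected $\tilde O(T^{5/3})$ single-edge evaluations and other operations.

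Each vertex keeps a small random reserve of unvisited neighbours. The reserve cannot run out for $b$ steps, which leaves time to refill many reserves in one batch. Randomness limits the number of refills.

**Corollary II.1.** Consider data with $O(\log T)$-bit entries.

1. For fixed $m$, GARP can be decided in expected time $T^{2-\Omega(1/m)}$.
2. If $m\le K\log T$ and all entries are at most a constant $W$, then GARP can be decided with high probability in time $O(T^{2-\delta})$, where $\delta=\delta(K,W)>0$.
3. Under SETH, deciding GARP takes time $T^{2-o(1)}$ already for some $m=2^{O(\log^*T)}$.
4. A $\tilde O(mT)$ test for all datasets would detect a triangle in an $n$-vertex graph in time $\tilde O(n^2)$.

Part 1 could also be obtained from halfspace data structures that support deletions [15]. Theorem II.2 needs no such structure, so it applies to batch algorithms such as the one behind part 2.

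### C. Recovery of the Utility Function

Suppose that integer ranks $\rho(t)$ satisfy $a_{ts}\ge a_0>0$ when $\rho(s)>\rho(t)$, and $a_{ts}\ge0$ when $\rho(s)=\rho(t)$. When GARP holds, the ordered components from Theorem II.2 give such ranks, with $a_0=1$. In the spirit of [19], take any $K\ge1+\max|a_{ts}|/a_0$ and set
$$\lambda_t=K^{-\rho(t)},\qquad u_t=-a_0\lambda_t. \tag{1}$$
Then $u_t+\lambda_ta_{ts}=\lambda_t(a_{ts}-a_0)$. This is at least $0$, $-a_0\lambda_t$ or $-a_0K\lambda_t$ according as $\rho(s)$ is above, equal to or below $\rho(t)$. In each case it is at least $u_s$. So the ranks determine a rationalizing utility in closed form.

## III. Testing Utility Maximization in High Dimension

Corollary II.1 shows that a fast test with many goods must exploit some property of the data. In this section the data are real, and repeated observations are merged. Put
$$z_t=(p_t,x_t),\qquad d_{ts}=\|z_s-z_t\|.$$
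We assume known bounds $0<d_{\min}\le d_{ts}\le d_{\max}$ for $s\ne t$. Now $\tilde O$ hides powers of $\log(mT)$ and $\log(d_{\max}/d_{\min})$. For integer data, the last quantity is at most of the order of the bit length plus $\log m$.

### A. The Margin of a Dataset

**Definition III.1.** The *margin* is
$$\gamma^*=\min_{\text{cycles}}\ \max_{(t,s)\text{ in the cycle}}\ \frac{a_{ts}}{d_{ts}^2},$$
where the minimum is over all cyclic sequences of two or more distinct observations.

GARP holds if $\gamma^*>0$ and fails if $\gamma^*<0$. Removing observations cannot lower the margin. The square in the denominator keeps the margin of a smooth agent from shrinking as observations accumulate.

Call a dataset *regular* if $\nabla u(x_t)=\lambda_tp_t$ with $\lambda_t>0$, for a function $u$ that is $\mu$-strongly concave and has an $L$-Lipschitz gradient on a convex set containing the responses. Write $\kappa=L/\mu$.

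**Lemma III.1.** Suppose that the dataset is regular and $g_-\le\|\nabla u(x_t)\|\le g_+$ for all $t$, with $g_->0$. After each probe is rescaled to length $g_-/L$,
$$\gamma^*\ge\frac{g_-}{4\kappa g_+}.$$

Rescaling probes does not affect GARP. Getting the common length wrong by a factor of two changes the margin by at most a factor of two. As an example, $u(x)=\sum_i\omega_i\log x^i$ with weights and quantities in $[1,2]$ has margin at least $1/128$, for all $m$ and $T$.

### B. A Subquadratic Test

**Theorem III.1.** Let $0<\varepsilon\le1/2$ and $|\theta|\le1$. There is a randomized algorithm that runs in time
$$\tilde O\big(\varepsilon^{-2}mT+\varepsilon^{-3}T^{2-c\varepsilon^2}\big)$$
and, with high probability, returns one of the following:

1. a cycle with $a_{ts}\le(\theta+\varepsilon)d_{ts}^2$ on every edge;
2. an ordering of the observations in which $s$ precedes $t$ whenever $s\ne t$ and $a_{ts}\le(\theta-\varepsilon)d_{ts}^2$.

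The same guarantee holds when it is run on any subset of the observations.

The approximation in this theorem leads to an exact decision.

**Corollary III.1.** There is a randomized algorithm that decides GARP correctly, with high probability, on every dataset. If $\gamma=\min\{|\gamma^*|,1/2\}>0$, then with high probability it stops within time
$$\tilde O\big(\gamma^{-2}mT+\gamma^{-3}T^{2-c\gamma^2}\big). \tag{2}$$
It need not know $\gamma$.

For fixed $\gamma$ and $m\ge T$, the bound (2) is $\tilde O(mT)$, which is nearly the cost of reading the data. The dependence of the exponent on $\gamma$ cannot be removed unless SETH fails.

**Theorem III.2.** Assume SETH. For every $\delta>0$ there is $\gamma>0$ such that no $O(T^{2-\delta})$ algorithm decides GARP on all datasets with $m=O(\log T)$ and $|\gamma^*|\ge\gamma$.

### C. Estimation of the Change Point

Let $\mathcal T$ be the set of $\tau\in\{1,\dots,T+1\}$ for which the observations before $\tau$, and those from $\tau$ onward, each satisfy GARP. These are the times at which one arbitrary change of utility explains the data. They include every time allowed by the linear perturbation model $v(x)+\alpha'x\,\mathbb 1\{t\ge\tau\}$ of [1]. Two binary searches find $\mathcal T$ using $O(\log T)$ exact tests. A margin gives the following faster procedure.

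**Corollary III.2.** Suppose that the observations before $\tau$, and those from $\tau$ onward, each have margin at least a known $\gamma\in(0,1/2]$. In time (2) one can find an interval $\mathcal I$ such that, with high probability,
$$\tau\in\mathcal I\subseteq\mathcal T.$$

No margin is required of windows that straddle the change. A linear perturbation leaves $\mu$ and $L$ unchanged, so Lemma III.1 covers both segments in the model of [1] when the choices are interior and the gradients have comparable length.

### D. Comparison with Earlier Tests

| Method | Data | Time | Verdict |
|---|---|---|---|
| Transitive closure [3] | Any | $O(mT^2+T^3)$ | Exact |
| Strong components [4] | Any | $O(mT^2)$ | Exact |
| Projection to dimension $k$ [1] | Any | $O(mTk+kT^2)$ | Can be wrong on regular data for $k\ll T^2$ |
| Theorem II.2 | Integer | $\tilde O(T^{4/3}\Psi(\lceil T^{1/3}\rceil,m))$ | Exact, or exact with high probability |
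| Corollary III.1 | Nonzero margin | Bound (2) | Exact with high probability |

## IV. Dimensionality Reduction by Random Projection

Let $R$ be a $k\times m$ matrix with independent equiprobable entries $\pm k^{-1/2}$. The test of [1] checks GARP on the data $(Rp_t,Rx_t)$. The tail bound of Achlioptas [20], together with polarization, gives for fixed vectors $v,w$ and $0<\eta<1$
$$\mathbb P\big\{|(Rv)'(Rw)-v'w|>\eta\|v\|\|w\|\big\}\le4e^{-k\eta^2/12}. \tag{3}$$
So dimension $O(\eta^{-2}\log T)$ preserves all inner products in the data to relative accuracy $\eta$. Preserving GARP takes far more.

**Theorem IV.1.**

1. For every regular dataset, the projected data violate GARP with probability at most $4T^4\exp\{-k/(192\kappa^2T^2)\}$.
2. There is an absolute constant $k_0$ such that, whenever $k\ge k_0$ and $m\ge T\ge12\sqrt k$, some regular dataset with $\kappa\le3$ and $\gamma^*\ge1/13$ has a projection that violates GARP with probability at least $1-\exp\{-cT/\sqrt k\}$.

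For bounded $\kappa\ge3$, the worst-case failure rate therefore tends to one when $k_0\le k\ll T^2$, and to zero when $k\gg T^2\log T$. The errors are small on each edge, but they accumulate around an indifference curve. Theorem III.1 avoids this by projecting only differences taken from a nearby observation.

## V. Conclusion

Testing GARP is equivalent, as far as subquadratic time is concerned, to a single affordability question. With many goods, any fixed margin permits an exact randomized test in time $\tilde O(mT+T^{2-\delta})$. Under SETH, $\delta$ must vanish with the margin.

The gains are asymptotic, and we have not optimized the constants. We do not know whether the factor $1/3$ in Theorem II.2 or the exponent $c\gamma^2$ in (2) is best possible.

## Appendix

### A. Proof of Lemma II.1

*The search.* Split the vertices into $\lceil T/b\rceil$ blocks of size at most $b$. A block is *open for $v$* if it contains an unvisited out-neighbour of $v$. Give each pair (vertex, block) an independent uniform priority in $[0,1]$.

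At $v$, the search takes the open block of least priority and moves to the lowest-numbered unvisited out-neighbour in it. It backtracks if no block is open. This rule defines a depth first search without reference to any data structure.

*Implementation.* Each vertex $v$ has a threshold $\sigma_v$, initially $2^{-\lceil\log_2T\rceil}$. Each block of priority at most $\sigma_v$ is *examined* once for $v$. If it is open at that moment, we call the examination a *hit* and store the unvisited out-neighbours of $v$ in the block. Back pointers remove stored neighbours as they are visited. Thus $v$ always knows its open blocks of priority at most $\sigma_v$.

Divide the search into rounds of $b$ visits. At the start of a round, repeat the following pass until no vertex qualifies. For every $v$ that has $\sigma_v<1$ and at most $b$ known open blocks, double $\sigma_v$ and examine the new blocks. There are $O(\log T)$ passes in a round.

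Afterwards, each $v$ either has examined every block or knows more than $b$ open blocks. A visit closes at most one block for $v$. So throughout the round, the open block of least priority is known whenever one exists.

*Batching.* In a pass, collect the vertices that must examine a given block, and divide them into groups of $b$, with at most one smaller group. Query each group against the unvisited part of the block. If there is an edge, find a vertex responsible for it by bisection, scan the block for that vertex, remove it from the group, and repeat.

The cost is one query for each group, plus $O(\log T)$ queries and $b$ edge evaluations for each hit. Each pair (vertex, block) is examined at most once, so there are $O(T^2/b^2)$ full groups. There are $O((T/b)\log T)$ passes, so there are $O((T/b)^2\log T)$ smaller groups. It remains to show that the expected number of hits is $\tilde O(Tb)$.

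*Counting hits.* The initial thresholds give at most $T$ hits in expectation. Now fix $v$ and the priorities of all other vertices. The whole search is then determined by the sequence of children of $v$. There are at most $T^n$ such sequences of length $n$.

Fix a sequence, a round and a threshold $\sigma\le1/2$. The set $H$ of blocks open for $v$ at the start of that round is now deterministic. Let $Y$ and $Z$ count the blocks in $H$ of priority at most $2\sigma$ and at most $\sigma$. Given $Y$, the variable $Z$ is binomial with parameters $Y$ and $1/2$. Hoeffding's inequality gives
$$\mathbb P\{Z\le b,\ Y\ge y\}\le e^{-y/8}\qquad(y\ge4b).$$

Take $y=4b+8(n+8)\ln T$, and sum over sequences, lengths, rounds, thresholds and vertices. With probability $1-O(T^{-4})$, every doubling at every vertex $v$ produces at most $4b+8(n_v+8)\ln T$ hits, where $n_v$ is the actual number of children of $v$.

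Each vertex doubles $O(\log T)$ times, and $\sum_vn_v\le T$. Hence there are $\tilde O(Tb)$ hits on this event. There are at most $T^2$ otherwise.

The expected number of queries is therefore $\tilde O(T^2/b^2+Tb)=\tilde O(T^{4/3})$. Generating and sorting the priorities, forming the queries, and maintaining the stored lists take $\tilde O(T^2/b+Tb^2)=\tilde O(T^{5/3})$ operations. ∎

### B. Proof of Theorem II.2 and Corollary II.1

*Theorem II.2, part 1.* Put $I_t=p_t'x_t$. An edge query between two sets is an affordability problem, both in the graph and in its reverse. The strongly connected components, in topological order, are found by one depth first search in each [21]. Apply Lemma II.1 twice. The edge evaluations cost $\tilde O(mT^{5/3})$, which is within the stated bound because $\Psi(b,m)\ge bm$.

GARP fails exactly when a component contains a strict edge, that is, a pair with $p_t'x_s\le I_t-1$. Split each component into blocks of size at most $b$ and query all pairs of blocks within it. This takes $O(T^2/b^2+T)$ further calls. For a bounded-error algorithm, take the majority of $O(\log T)$ repetitions of each call.

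*Theorem II.2, part 2.* Represent budget $i$ by the probe $(2p_i,-2I_i-1)$ and the response $(0,0)$. Represent bundle $j$ by the probe $(0,1)$ and the response $(x_j,1)$. Then
$$a_{ij}=2(p_i'x_j-I_i)-1,\qquad a_{ji}=-1,$$
and $a$ vanishes between observations of the same kind.

Every strict edge joins the two kinds. So a violating cycle contains an edge from a budget to a bundle, which exists exactly when some bundle is affordable. Such an edge also gives a violating cycle of length two.

To make the data positive, replace each $(p,x)$ by the probe $(p+M\mathbf 1,M)$ and the response $(x+M\mathbf 1,M-\mathbf 1'x)$, with $M$ large. No $a_{ts}$ changes. ∎

*Corollary II.1.*

1. Affordability consists of $n$ halfspace emptiness queries on $n$ points. For fixed $m\ge2$ and any $\eta>0$, these take time $O(n^{2-2/(\lfloor m/2\rfloor+1)+\eta})$ [14]. The case $m=1$ is trivial.

2. Unary encoding writes $p_i'x_j$ as an inner product of binary vectors of length $W^2m$. There are $O(\log T)$ possible values of $I_i$, which we treat separately. Pad the two families to constant weight in disjoint extra coordinates, and complement one family. The least inner product then corresponds to the closest pair in Hamming distance. Alman and Williams [16] find that pair among $n$ vectors of length $K'\log n$ in randomized time $n^{2-\delta(K')}$, with $\delta(K')>0$.

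3. Chen [17] proved that, under SETH, finding the maximum inner product between two sets of $n$ integer vectors takes time $n^{2-o(1)}$, in dimension $2^{O(\log^*n)}$ and with $O(\log n)$-bit entries. Binary search reduces this problem to affordability.

4. Let $A_i$ be row $i$ of the adjacency matrix and $e_j$ the $j$th unit vector. Take $p_i=(-A_i,\,n(\mathbf 1-A_i))$, $x_j=(A_j,e_j)$ and $I_i=-1$. Then $p_i'x_j=n(1-A_{ij})-(A^2)_{ij}$. This is at most $-1$ exactly when $ij$ is an edge of a triangle. ∎

### C. Proof of Lemma III.1

After rescaling, $L\le\lambda_t\le Lg_+/g_-$. Since the probes have equal length,
$$\lambda_s\lambda_t\|p_s-p_t\|^2\le\|\lambda_sp_s-\lambda_tp_t\|^2\le L^2\|x_s-x_t\|^2.$$
Hence $d_{ts}^2\le2\|x_s-x_t\|^2$.

Every cycle has an edge $(t,s)$ with $u(x_s)\ge u(x_t)$. On that edge, strong concavity gives
$$\lambda_ta_{ts}\ge\tfrac\mu2\|x_s-x_t\|^2\ge\tfrac\mu4d_{ts}^2.$$
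Divide by $\lambda_td_{ts}^2$. ∎

### D. Proof of Theorem III.1

Put
$$f_{ts}=a_{ts}-\theta d_{ts}^2,\qquad y_t=(0,p_t)+2\theta z_t.$$
Then $\|y_t-y_j\|\le3d_{tj}$. Expanding the squares gives, for any observation $j$,
$$f_{ts}=f_{js}-f_{jt}+(y_t-y_j)'(z_s-z_t). \tag{4}$$
Let $\varepsilon_1=\varepsilon/C_1$, where $C_1$ is a sufficiently large absolute constant. Each step uses fresh randomness, and we condition on the high probability events of earlier steps.

**Step 1: Evaluating a single entry.** By (3), a projection $R_0$ to dimension $k_1=O(\log T)$ preserves all $d_{ts}$ within a factor of two. Take a second projection $R$ to dimension $k=O(\varepsilon^{-2}\log^3T)$. It preserves inner products between all differences of the $y_t$ and of the $z_t$ to relative accuracy $\eta=\varepsilon_1/(48k_1)$. Write
$$\hat y_t=Ry_t,\qquad \hat z_t=Rz_t,\qquad \hat d_{ts}=\|\hat z_s-\hat z_t\|.$$

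For each of the $\tilde O(1)$ relevant powers of two $w$, place $O(\log T)$ independently shifted cubic grids of side $w$ on the points $R_0z_t$. Choose one observation $j$ in each nonempty cell as its representative. Store $f_{js}$ exactly for every $s$ in that cell. There are $\tilde O(T)$ stored numbers, each costing $O(m)$.

Given $s\ne t$, let $\Delta=\|R_0(z_s-z_t)\|$ and choose $w\in[2\sqrt{k_1}\Delta,\,4\sqrt{k_1}\Delta)$. One grid of side $w$ separates the pair with probability at most $\sqrt{k_1}\Delta/w\le1/2$. So with high probability every pair shares a cell at its own scale. The representative $j$ of that cell satisfies
$$d_{jt}\le2\sqrt{k_1}\,w\le16k_1d_{ts}.$$

Define $\hat f_{ts}$ by (4), with the last term replaced by $(\hat y_t-\hat y_j)'(\hat z_s-\hat z_t)$, and put $\hat f_{tt}=0$. Then
$$|\hat f_{ts}-f_{ts}|\le3\eta\,d_{jt}d_{ts}\le\varepsilon_1d_{ts}^2. \tag{5}$$
Preprocessing takes $\tilde O(\varepsilon^{-2}mT)$ time, and each evaluation takes $\tilde O(\varepsilon^{-2})$. The original vectors are not used again.

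Call a pair $(t,s)$ with $s\ne t$ a *link* if $\hat f_{ts}\le\frac\varepsilon2\hat d_{ts}^2$. Call it *required* if $f_{ts}\le-\varepsilon d_{ts}^2$. By (5):

- every required pair is a link;
- every link has $f_{ts}\le\varepsilon d_{ts}^2$;
- every other pair has $f_{ts}\ge\frac\varepsilon4d_{ts}^2$.

**Step 2: Listing close pairs.** Sample $O(\sqrt T\log T)$ observations uniformly as anchors. By direct search, find the anchor $j(t)$ nearest to $t$ in the metric $\hat d$. Let $r_t$ be its distance from $t$. With high probability, the $\lceil\sqrt T\rceil$ nearest observations of each $t$ include an anchor. Hence
$$\#\{s:\hat d_{ts}<r_t\}\le\sqrt T. \tag{6}$$

Call $(t,s)$ *close* if $0<\hat d_{ts}\le r_t/8$. When $r_t>0$, let $w_t$ be the power of two in $(r_t/2,r_t]$.

For each relevant $w$, hash $\hat z$ to $\lfloor g'\hat z/w+U\rfloor$, where $g$ is standard Gaussian and $U$ is uniform on $[0,1]$. Two points at distance $\Delta$ collide with probability $\mathbb E(1-|N|\Delta/w)_+$, where $N$ is standard normal. This is at least $3/4$ if $\Delta\le w/4$, and at most $1/2$ if $\Delta\ge w$.

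Concatenate $\lceil\frac12\log_2T\rceil$ such hashes. At scale $w_t$, a close pair collides with probability at least $\frac34T^{-1/4}$. A pair with $\hat d_{ts}\ge r_t$ collides with probability at most $T^{-1/2}$. By (6), the bucket of $t$ has expected size at most $2\sqrt T$.

Thus $O(T^{1/4}\log T)$ repetitions list all close pairs with high probability. The expected time is $\tilde O(\varepsilon^{-2}T^{7/4})$.

**Step 3: Filtering the other pairs.** Write $j=j(t)$, and put
$$v_t=\hat y_t-\hat y_j,\qquad \zeta_{js}=\hat z_s-\hat z_j,\qquad \beta_t=\hat f_{jt}+v_t'\zeta_{jt}.$$
We have $\|v_t\|\le4r_t$. If $s\ne t$ and $(t,s)$ is not close, then $r_t\le8\hat d_{ts}$ and $\|\zeta_{js}\|\le9\hat d_{ts}$. So (4) and (5) give
$$\big|\hat f_{js}+v_t'\zeta_{js}-\beta_t-f_{ts}\big|\le C\varepsilon_1d_{ts}^2. \tag{7}$$

Next we replace $v_t$ by a vector that takes few values. Draw $q=\lceil\frac18\log_2T\rceil$ standard Gaussian vectors $g_i$, shared by all $t$. Round $\|v_t\|$ down to a multiple $\nu_t$ of $\varepsilon_1w_t$, and set
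$$\bar v_t=\nu_t\,\frac{\sqrt{\pi/2}}q\sum_{i=1}^q\operatorname{sgn}(g_i'v_t)\,g_i.$$
If $v_t=0$, set $\bar v_t=0$. Otherwise $\mathbb E\bar v_t=\nu_tv_t/\|v_t\|$, which is within $\varepsilon_1r_t$ of $v_t$.

For fixed $\zeta$, the variables $\operatorname{sgn}(g_i'v_t)\,g_i'\zeta$ are independent and have absolute value $|g_i'\zeta|$. They are therefore sub-Gaussian at scale $\|\zeta\|$, and
$$\mathbb P\big\{|(\bar v_t-v_t)'\zeta|>2\varepsilon_1r_t\|\zeta\|\big\}\le2e^{-c\varepsilon_1^2q}\le\xi,\qquad \xi:=2T^{-c'\varepsilon^2},$$
for an absolute constant $c'>0$. If $\xi>1/2$, then $T^{c'\varepsilon^2}<4$, and we can afford to evaluate every pair using Step 1. So assume $\xi\le1/2$.

Call $s$ a *candidate* for $t$ if
$$\hat f_{js}+\bar v_t'\zeta_{js}\le\beta_t. \tag{8}$$
Consider a pair that is not close. By (7) and the choice of $C_1$, the left side of (8) minus $\beta_t$ is within $\varepsilon d_{ts}^2/8$ of $f_{ts}$, with probability at least $1-\xi$. So if the pair is required, it is a candidate with probability at least $1/2$. If it is not a link, it is a candidate with probability at most $\xi$.

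Repeat the construction $O(\log T)$ times. With high probability, every required pair is close or is a candidate in some repetition. By (6), the expected number of candidates that are not links, counted over all repetitions, is
$$\tilde O(T^{3/2}+\xi T^2). \tag{9}$$

The left side of (8) depends on $t$ only through the *type* $(j(t),\bar v_t)$. Counting anchors, sign patterns and values of $\nu_t$, there are $\tilde O(T^{1/2}\cdot T^{1/8}/\varepsilon)$ types. For each type and repetition, store all $s$ in a balanced search tree, sorted by the left side of (8). This takes $\tilde O(\varepsilon^{-3}T^{13/8})$ time. The candidates for $t$ form an initial segment of the tree for its type.

**Step 4: The search.** Maintain a stack of observations. Whenever it is empty, push any unfinished observation.

The observation $t$ at the top moves forward through its close pairs and its candidate segments. It resumes where it last stopped, and it skips finished observations and pairs that are not links. There are three cases.

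- If it finds a link to an observation on the stack, return the resulting cycle.
- If it finds a link to another unfinished observation, push that observation.
- If it exhausts its lists, pop it, append it to the ordering, and delete it from all the trees. It is now finished.

A returned cycle consists of links, so it satisfies conclusion 1. When $t$ finishes, each $s$ with $(t,s)$ required has already finished: either $s$ was deleted before $t$ reached it, or $t$ pushed it. So a returned ordering satisfies conclusion 2.

At most $T$ links are followed. Every other tree entry that is inspected ends a segment or is counted in (9). The deletions cost no more than building the trees, up to logarithms. The expected total time is therefore within the stated bound.

To obtain a fixed running time, stop a run after a constant multiple of this bound and restart, at most $O(\log T)$ times. To work on a subset, delete the other observations before Step 4. ∎

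### E. Proofs of Corollaries III.1 and III.2

*Corollary III.1.* Run Theorem III.1 with $\theta=2\varepsilon$. An ordering excludes every cycle of the revealed preference graph, so GARP holds. It also supplies the ranks in (1), with $a_0=\varepsilon d_{\min}^2$. A cycle instead shows that $\gamma^*\le3\varepsilon$.

Run it also with $\theta=-2\varepsilon$. A cycle is then a violation of GARP, and an ordering shows that $\gamma^*>-3\varepsilon$.

Thus a verdict is reached whenever $3\varepsilon<|\gamma^*|$, and any verdict reached is correct with high probability. Try $\varepsilon=1/4,1/8,\dots$ in turn. The procedure stops at some $\varepsilon\ge\gamma/6$. If $\varepsilon$ falls below $T^{-1/2}$, use the direct $O(mT^2)$ test, which is then within (2). ∎

*Corollary III.2.* Take $\varepsilon=\gamma/4$ and $\theta=2\varepsilon$. Accept a window when the algorithm returns an ordering. With high probability, accepted windows satisfy GARP, and every tested window lying on one side of $\tau$ is accepted.

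Bisection finds an accepted prefix $[1,t_+]$ such that either $t_+=T$ or $[1,t_++1]$ is rejected. This does not require the answers to be monotone. Hence $t_+\ge\tau-1$. In the same way we find an accepted suffix $[t_-,T]$ with $t_-\le\tau$. The interval $\mathcal I=[t_-,t_++1]$ contains $\tau$ and lies in $\mathcal T$. ∎

### F. Proof of Theorem III.2

We use the following theorem of Rubinstein [18]. Under SETH, for every $\delta>0$ there is $\varepsilon>0$ such that approximating the least Hamming distance between two sets of $n$ binary vectors, of length $O(\log n)$, within a factor $1+\varepsilon$ takes time $\Omega(n^{2-\delta})$.

Write the two sets as $A,B\subset\{\pm1\}^D$. Let $\Delta$ be their least squared Euclidean distance, which is four times the least Hamming distance. Sorting detects $\Delta=0$, so assume $4\le\Delta\le4D$.

Fix $w>0$. For $v\in A$, take the probe $(-v,w)$ and the response $(v,w)$. For $v\in B$, take the probe $(-v,-w)$ and the response $(v,-w)$. Within either set, $a_{ts}/d_{ts}^2=1/4$. Between the sets, in both directions,
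$$a_{ts}=\tfrac12\|v_t-v_s\|^2-2w^2,\qquad d_{ts}^2=2\|v_t-v_s\|^2+8w^2.$$
The ratios are symmetric, so the margin is the least of them:
$$\gamma^*=\frac14\cdot\frac{\Delta-4w^2}{\Delta+4w^2}.$$
Replacing each probe and response $v$ by $(v,-v)+M\mathbf 1$ makes the data positive and preserves all the ratios.

Let $0<\eta\le1$. If $4w^2$ and $\Delta$ differ by a factor of at least $1+\eta$, then $|\gamma^*|\ge\eta/12$, and the GARP verdict says which is larger.

Suppose that the algorithm in the theorem existed for $\gamma=\eta/12$. Run it, with its time limit and with amplification, while $4w^2$ increases through the powers of $1+\eta$. The first value reported to violate GARP is within a factor $(1+\eta)^2$ of $\Delta$. This takes $\tilde O(n^{2-\delta})$ time. For small enough $\eta$, it contradicts Rubinstein's theorem applied with $\delta/2$. ∎

### G. Proof of Theorem IV.1

Put $E=R'R-I$. The projected data have $\tilde a_{ts}=a_{ts}+p_t'E(x_s-x_t)$.

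*Part 1.* Let $q_t=\nabla u(x_t)$ and $\eta=1/(4\kappa T)$. Apply (3) to all pairs consisting of a difference of the $q_t$ and a difference of the $x_t$. The union bound gives the stated probability. Assume that none of these pairs fails.

Consider a simple cycle $t_1,\dots,t_n$, with increments $\Delta_i=x_{t_{i+1}}-x_{t_i}$ and length $S=\sum_i\|\Delta_i\|$. Strong concavity gives
$$\sum_iq_{t_i}'\Delta_i\ge\frac\mu2\sum_i\|\Delta_i\|^2\ge\frac{\mu S^2}{2T}.$$
Since $\sum_i\Delta_i=0$ and $\|q_{t_i}-q_{t_1}\|\le LS$,
$$\Big|\sum_iq_{t_i}'E\Delta_i\Big|=\Big|\sum_i(q_{t_i}-q_{t_1})'E\Delta_i\Big|\le\eta LS^2=\frac{\mu S^2}{4T}.$$
Hence $\sum_i\lambda_{t_i}\tilde a_{t_it_{i+1}}\ge0$, and the cycle cannot violate GARP.

*Part 2.* Let $n=\lceil11\sqrt k\rceil$, and choose $\lfloor T/n\rfloor$ disjoint blocks of eight goods. In a block $B$, pair the goods. Let $e_1,\dots,e_4$ be the normalized differences of the coordinate vectors in the four pairs. They are orthonormal, have disjoint supports, and are orthogonal to the indicator $\mathbf 1_B$.

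Let $H$ be the identity plus the sum over blocks of $\frac12(e_1e_3'+e_3e_1'+e_2e_4'+e_4e_2')$. Its eigenvalues lie in $[1/2,3/2]$. Put
$$u(x)=-\tfrac12(x-2\cdot\mathbf 1)'H(x-2\cdot\mathbf 1).$$
For each block, and each multiple $\varphi$ of $h=2\pi/n$, take the observation
$$x(\varphi)=2\cdot\mathbf 1-\mathbf 1_B-e_1\cos\varphi-e_2\sin\varphi,$$
$$p(\varphi)=\nabla u(x(\varphi))=\mathbf 1_B+(e_1+\tfrac12e_3)\cos\varphi+(e_2+\tfrac12e_4)\sin\varphi.$$
Repeat observations as needed to reach $T$. The data are nonnegative and regular, with $\lambda_t=1$ and $\kappa\le3$. Since $d_{ts}^2\le\frac{13}4\|x_s-x_t\|^2$, the last step of Appendix C gives $\gamma^*\ge1/13$.

Let $E_0=e_2e_3'+e_3e_2'-e_1e_4'-e_4e_1'$. This matrix is symmetric and has zero diagonal. The increment $\Delta=x(\varphi+h)-x(\varphi)$ equals
$$\sin h\,(e_1\sin\varphi-e_2\cos\varphi)+(1-\cos h)(e_1\cos\varphi+e_2\sin\varphi).$$
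Consequently
$$p(\varphi)'\Delta=1-\cos h,\qquad p(\varphi)'E_0\Delta=-\tfrac12\sin h.$$

Let $E_B$ be the restriction of $E$ to the block, and suppose that $\|\sqrt k\,E_B-E_0\|\le1/40$ in operator norm. We have $\|p(\varphi)\|\le4$, $\|\Delta\|\le h$ and $\sin h\ge0.8h$. So for every $\varphi$,
$$p(\varphi)'(I+E)\Delta\le\frac{h^2}2-\frac{0.3\,h}{\sqrt k}<0,$$
because $h<0.6/\sqrt k$. The $n$ observations of the block then form a strict cycle in the projected data.

The diagonal of $E_B$ is zero. By the central limit theorem, the $28$ entries of $\sqrt k\,E_B$ above the diagonal converge jointly to independent standard normals. So for $k\ge k_0$, the event above has probability at least an absolute constant $\pi_0>0$.

Different blocks use disjoint columns of $R$, so their events are independent. GARP therefore survives with probability at most
$$(1-\pi_0)^{\lfloor T/n\rfloor}\le\exp\{-cT/\sqrt k\}.\qquad∎$$

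## References

[1] A. Aprem and V. Krishnamurthy, "Utility change point detection in online social media: A revealed preference framework," arXiv:1612.05368, 2016.

[2] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, 1967.

[3] H. R. Varian, "The nonparametric approach to demand analysis," *Econometrica*, 1982.

[4] F. Talla Nobibon, B. Smeulders and F. C. R. Spieksma, "A note on testing axioms of revealed preference," *J. Optim. Theory Appl.*, 2015.

[5] S. Boodaghians and A. Vetta, "Testing consumer rationality using perfect graphs and oriented discs," arXiv:1507.07581, 2015.

[6] I. Crawford and L. Tian, "The empirical content of revealed preference in high dimensions," arXiv:2605.29361, 2026.

[7] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, 2018.

[8] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, 2005.

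[9] P. Indyk and T. Wagner, "Near-optimal (Euclidean) metric compression," *Proc. SODA*, 2017.

[10] M. Datar, N. Immorlica, P. Indyk and V. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," *Proc. SoCG*, 2004.

[11] E. Kushilevitz, R. Ostrovsky and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, 2000.

[12] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

[13] A. Andoni and H. Zhang, "Sub-quadratic (1+ε)-approximate Euclidean spanners, with applications," *Proc. FOCS*, 2023.

[14] J. Matoušek, "Reporting points in halfspaces," *Comput. Geom.*, 1992.

[15] P. K. Agarwal and J. Matoušek, "Dynamic half-space range reporting and its applications," *Algorithmica*, 1995.

[16] J. Alman and R. Williams, "Probabilistic polynomials and Hamming nearest neighbors," *Proc. FOCS*, 2015.

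[17] L. Chen, "On the hardness of approximate and exact (bichromatic) maximum inner product," *Theory Comput.*, 2020.

[18] A. Rubinstein, "Hardness of approximate nearest neighbor search," *Proc. STOC*, 2018.

[19] A. Fostel, H. E. Scarf and M. J. Todd, "Two new proofs of Afriat's theorem," *Econ. Theory*, 2004.

[20] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

[21] M. Sharir, "A strong-connectivity algorithm and its applications in data flow analysis," *Comput. Math. Appl.*, 1981.
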